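# Universally Optimal Scheduling for the Wireless Downlink with Bandit Feedback: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—A meta-scheduler learns the best scheduler in a given list. The approach was proposed in the belief that no single scheduler can be optimal in every deployment scenario. We determine when this belief is correct. We give one parameter-free meta-scheduler that almost surely attains the smallest long-run cost achievable by *any* causal scheduler designed for the true scenario. It sees the performance metric only through bandit feedback and never drops a packet. Traffic, channels and metric may be driven by an unknown, partly hidden, stationary ergodic process. For bounded metrics, the guarantee holds at every load inside the capacity region. For mean delay, it holds if the strong mixing coefficients $\alpha(t)$ of the traffic and channels are also summable. For metrics that grow as the $p$-th power of the backlog, the condition is $\sum_t t^{p-1}\alpha(t)<\infty$. This condition is sharp. For every monotone mixing rate that violates it, and every scheduler, there is a lightly loaded two-user scenario in which the optimal cost is finite and that scheduler's cost is infinite. Finally, we show that the optimal mean delay is NP-hard to approximate within a logarithmic factor, even for i.i.d. ON/OFF channels.

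**Index Terms**—Universal Scheduling, Bandit Algorithms, Ergodic Processes, Long-Range Dependence, Wireless Networks

## I. INTRODUCTION

A downlink scheduler must be chosen before its operating conditions are known. Traffic is bursty, channels fade with memory, and users judge the service by criteria that the base station may see only through their feedback. MaxWeight-type rules keep the queues stable without knowing these conditions. Good delay or quality of experience, however, generally requires a scheduler tuned to the scenario.

Song, de Veciana and Shakkottai [1] automate this tuning with a *meta-scheduler*, a bandit algorithm whose arms are schedulers. For i.i.d. arrivals and channels, it converges to the best stable member of a finite list. They close by suggesting that the real goal, an ideal scheduler that is optimal in every setting, is probably out of reach. The list is their substitute for it.

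In this paper, we show that the ideal scheduler exists on a very large class of scenarios, and we locate the boundary in terms of the memory of the inputs. For mean delay, a single scheduler is optimal in all scenarios with summable mixing coefficients. No scheduler is optimal once a non-summable rate is allowed. Both sides are relevant. Irreducible aperiodic finite-state hidden Markov models lie on the first side, while measured network traffic is often long-range dependent [2].

There are three obstacles. (i) With dependent inputs, an empty system is not a regeneration point, so cycles are neither independent nor unbiased samples. (ii) The optimal scheduler may have infinite memory. Cutting it off leaves a backlog $q$ whose clearing cost is of order $|q|^2$, whereas a finite mean delay controls only $|q|$. (iii) Costs are unbounded, so a single experiment made at a bad time can dominate the running average.

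Our approach uses finite decision tables as arms. Each table hands the system to MaxWeight when it runs out of entries. We show that MaxWeight pulls every backlog under one stationary envelope, which plays the role of regeneration. We then show that a suitably stopped copy of any scheduler is a finite table with almost the same cost. Obstacle (iii) disappears when the envelope is integrable, and our converse shows that in general it cannot be overcome.

### A. Contribution

- *An ideal scheduler:* Algorithm 1 has no list of candidates and no tuning parameters. It matches every causal scheduler, including those that know the law of the scenario and use feedback to track hidden states. It requires only ergodicity and that some clairvoyant schedule has finite cost at a slightly higher load (Theorem 1).
- *A sharp threshold:* For metrics of growth order $p\ge1$, an ideal scheduler exists for the mixing rate $a(t)$ if and only if $\sum_t t^{p-1}a(t)<\infty$ (Corollary 1). Beyond the threshold, no scheduler can even guarantee a finite cost whenever one is achievable (Theorem 2).
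- *Computational limits:* In the i.i.d. ON/OFF model, the optimal mean backlog encodes Minimum Hitting Set up to an additive constant (Theorem 3).

Theorem 1 is an asymptotic existence result. We claim no convergence rate, and Algorithm 1 is not meant as a practical design.

### B. Related Work

*Wireless Scheduling.* Delay optimality is known under symmetry [3] and in heavy-traffic limits [4], [5]. Neely's universal scheduler [6] handles arbitrary sample paths. It optimizes throughput utility at the price of larger queues, and does not minimize delay. Pathwise bounds for MaxWeight in terms of input fluctuations appear in [7], and our Lemma 1 is a bound of this kind. On the negative side, MaxWeight can have avoidably infinite delay under heavy-tailed traffic [8], and adversarial channels at critical load defeat every online scheduler [9]. Theorem 2 applies to every scheduler, with bounded stationary inputs at light load.

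*Learning in Queues.* The closest results are [1] and reinforcement learning methods for queues with an observed Markov state [10]–[12]. Falling back on a stabilizing policy is an idea we take from [1], [10], [12]. Copying the decisions of a simulated scheduler is used in [13]. To our knowledge, no earlier scheduler attains the optimal delay for unknown non-Markovian inputs.

*Universal Decision Making.* Algoet [14] proves universal optimality for ergodic processes when decisions do not affect a state. Extensions cover losses with finite memory [15], finite-order Markov environments [16], and countable classes of recoverable environments [17]. Playing experts in growing batches comes from [18]–[20]. Hiding information in ever rarer events is a classical device in prediction theory [21]. The new issue here is a controlled state and a cost that are both unbounded, and this is what creates the threshold.

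*Complexity.* Optimal control is known to be hard for closed queueing networks [22] and for networks with combinatorial interference [23]. Theorem 3 concerns a single server that picks one user per slot.

### C. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector and $\mathbb 1$ for an indicator. Positive parts, suprema and inequalities of vectors are coordinatewise. Constants $C$ and $c$ may depend on the scenario and may change from line to line.

## II. MODEL SETTINGS

In this section, we define scenarios, schedulers and the optimal cost. The queueing model is that of [1] without its independence assumptions.

### A. Traffic and Service Model

Let $\theta$ be an invertible, measure-preserving, ergodic map of a probability space with points $\omega$. A process is *stationary* if it has the form $X_t(\omega)=X_0(\theta^t\omega)$. There are $u$ users. Their arrivals $A_t$ and channel rates $S_t$ are stationary, with values in $\{0,\dots,\beta\}^u$ for some $\beta\ge1$.

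In slot $t$ the base station picks a user $I_t$ or idles. The backlog $Q_t\in\mathbb Z_+^u$ evolves as
$$Q_t=(Q_{t-1}+A_t-S_{t,I_t}e_{I_t})^+, \tag{1}$$
where $e_i$ is the $i$-th unit vector and the last term is zero when idling. Thus $|Q_t-Q_{t-1}|\le b:=\beta\sqrt u$.

Let $\mathcal D(s)$ be the convex hull of $0,s_1e_1,\dots,s_ue_u$. The load is *inside the capacity region* if there are $\delta\in(0,1]$ and a function $d(s)\in\mathcal D(s)$ with $\mathbb E\,d(S_0)\ge\mathbb EA_0+2\delta\mathbf 1$.

### B. Performance Metric and Feedback

The cost of slot $t$ is a nonnegative integer $c_t$, given by a fixed measurable function of $(\theta^t\omega,Q_{t-1},I_t)$. The cost has *order* $0$ if it is bounded by a constant $c_+$. It has *order* $p>0$ if, for some constants $c_-,c_+>0$,
$$c_-|Q_t|^p\le c_t\le c_+(1+|Q_t|)^p. \tag{2}$$
A *scenario* consists of the probability space, the arrivals, the channels and the cost.

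**Remark 1.** Total backlog, which measures mean delay by Little's law, has order $1$. So does a positively weighted backlog plus any bounded cost. If each user's packets are served in order, their ages are determined by $Q_{t-1}$ and the past arrivals. Hence the per-packet delay, deadline and burstiness rewards in [1] become costs of order $0$ after scaling and subtraction from a constant. Costs may also depend on parts of $\omega$ that are never observed.

A *scheduler* chooses $I_t$ from $Q_0$, $(A_s,S_s)_{1\le s\le t}$, its own past costs $c_1,\dots,c_{t-1}$, and a private random seed. It does not see the costs of decisions it did not take. Its average cost is
$$J=\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau c_t.$$

### C. Optimal Cost

**Definition 1 (Optimal Cost).** A number $y$ is *attainable* in a scenario if, for every initial backlog, some scheduler has $J\le y$ and $Q_\tau/\tau\to0$ almost surely. The optimal cost $J^*$ is the infimum of the attainable numbers. A scheduler is *ideal* for a class of scenarios if it has $J\le J^*$ almost surely in each of them.

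The schedulers that define $J^*$ may be designed for the scenario. For $p>0$, the condition $Q_\tau/\tau\to0$ is automatic. Indeed, if $|Q_t|\ge2|Q_0|$, then the backlog exceeded $|Q_t|/2$ in at least $|Q_t|/(2b)$ slots, so
$$\sum_{s=1}^tc_s\ge\frac{c_-}{b}\Big(\frac{|Q_t|}2\Big)^{p+1}. \tag{3}$$

Call a scenario *drainable* if, from every backlog, some scheduler empties the system almost surely. In that case $J^*$ is simply the optimum from an empty system. One can drain first, and by stationarity an almost sure guarantee holds simultaneously for all starting slots.

We also consider the usual expected criterion from an empty system,
$$J_E=\inf_\pi\ \liminf_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\mathbb E^\pi c_t .$$
A *backlog cost* is a cost of positive order of the form $c_t=f(Q_t)$, with $f$ nondecreasing.

### D. Dependence and Margin

The *strong mixing coefficient* $\alpha(t)$ is the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over events $E$ determined by $(A_s,S_s)_{s\le0}$ and events $F$ determined by $(A_s,S_s)_{s\ge t}$. Our positive result uses mixing only through the following property.

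**Definition 2 (Margin).** A scenario has a *margin of order $p$* if there are $\delta\in(0,1]$ and stationary processes $D_t\in\mathcal D(S_t)$ and $Y_t\in\mathbb R_+^u$ such that
$$Y_t=(Y_{t-1}+A_t+\delta\mathbf 1-D_t)^+,\qquad \mathbb E|Y_0|^p<\infty. \tag{4}$$

The schedule $D_t$ may be fractional and may see the future. It appears only in the analysis.

## III. META-SCHEDULER OVER FINITE PLANS

MaxWeight picks a user that maximizes $Q_{t-1,i}S_{t,i}$. Squaring (1) shows that, under MaxWeight,
$$|Q_t|^2\le|Q_{t-1}|^2+2\langle Q_{t-1},A_t-D\rangle+b^2\quad\text{for all }D\in\mathcal D(S_t). \tag{5}$$

A *plan* consists of a length $N$ and a finite table that assigns decisions to some histories. A history lists the backlog at the start of the current block and everything observed and decided since then. The plan is run for a block of $N$ slots. It follows the table until it meets a history that is not listed, and it uses MaxWeight for the rest of the block.

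There are countably many plans. Enumerate them so that plan $k$ has length $N_k\le k$, and so that the backlog after any slot governed by its table has norm at most $k$. This is achieved by inserting copies of the plan with length one and an empty table.

We choose among plans with Exp3.P. Consider $n$ rounds, $k$ arms and losses in $[0,1]$ that may depend on earlier choices. Tuned for a confidence level $\zeta$, Exp3.P has regret at most
$$5.15\sqrt{nk\ln(k/\zeta)} \tag{6}$$
with probability at least $1-\zeta$ [24, Theorem 3.2].

**Algorithm 1** Meta-Scheduler over Finite Plans

For each stage $m=4,5,\dots$:

1. Start a fresh copy of Exp3.P on plans $1,\dots,k_m$, where $k_m=\lceil\log_2m\rceil$, with $n=m^3$ and $\zeta=m^{-2}$.
2. For each of $m^3$ consecutive *batches* of $m$ slots:
   - Draw a plan $k$ from Exp3.P and an offset $o$ uniformly from $\{0,\dots,N_k-1\}$.
   - Run MaxWeight for $\lceil\sqrt m\rceil+o$ slots.
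   - Run plan $k$ in consecutive blocks until the batch ends.
   - Report the loss $m^{-2}\sum_{t\in\text{batch}}\min(c_t,m)$.

The initial MaxWeight slots remove the damage done by the previous arm. The random offset prevents blocks from locking onto a periodic component of the scenario. The truncation keeps the losses bounded.

## IV. MAIN RESULTS AND DISCUSSION

We first justify the design and then state the two sides of the threshold.

### A. Analysis of Key Design Choices

*1) The Fallback:* MaxWeight leads every backlog into a stationary family of finite sets and keeps it there.

**Lemma 1.** Suppose there is a margin of order $p$. Then there are stationary sets $B_t\subset\mathbb Z_+^u$ containing $0$, and a finite stationary process $W_t$ with $\mathbb EW_0^p<\infty$ and $W_t/t\to0$ almost surely, such that $|q|\le W_t$ for all $q\in B_t$. Moreover, if MaxWeight is used in slots $s+1,\dots,t$, then:

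1. $|Q_t|\le|Q_s|+W_t$.
2. $Q_t\in B_t$ if $Q_s\in B_s$ or if $t-s\ge2|Q_s|/\delta$.

*2) The Arms:* Finite plans are as good as arbitrary schedulers, even after paying for the backlog they leave behind.

**Lemma 2.** Suppose the cost and the margin have order $p$. Let $y>J^*$, or let $y>J_E$ in a drainable scenario with a backlog cost. Then there are a plan of some length $N$ and a random variable $U$ with $\mathbb EU\le yN$ such that the following holds. If the plan is run in slots $1,\dots,N$ from any $Q_0\in B_0$, then its total cost is at most $U$ and $Q_N\in B_N$.

The bound $U$ depends only on $\omega$. It therefore holds whatever the meta-scheduler did earlier, and this replaces the independence of cycles in [1].

*3) The Margin:* A margin exists under broad conditions.

**Lemma 3.** Let the load be inside the capacity region. Then there is a margin of order $0$. If $p\ge1$ and $\sum_tt^{p-1}\alpha(t)<\infty$, there is a margin of order $p$.

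The three lemmas are proved in Appendices A–C.

### B. Main Results

**Theorem 1.** Consider any scenario whose cost and margin have order $p\ge0$.

1. From any initial backlog, Algorithm 1 satisfies $|Q_t|\le W_t+O(\log t)$, and
$$\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau c_t\le J^*\ \text{ a.s.},\qquad\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\mathbb Ec_t\le J^*.$$
2. In a drainable scenario with a backlog cost, $J^*=J_E$.

*Proof outline.* Lemma 1 bounds the backlog under all arms at once, so the cost hidden by truncation is negligible. Exp3.P does nearly as well as the plan of Lemma 2 would have done from the same batch starting points. That plan's cost is bounded by an ergodic average of $U/N$. The complete proof is in Appendix D.

The algorithm does not know $p$. By Lemma 3, for bounded metrics it is ideal for *all* ergodic scenarios inside the capacity region. For unbounded metrics, some limit on memory is necessary.

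**Theorem 2.** Let $p\ge1$, and let $a(t)$ be positive and nonincreasing with $\sum_tt^{p-1}a(t)=\infty$. For every scheduler, there is a drainable two-user scenario with cost $\lceil(Q_{t,1}+Q_{t,2})^p\rceil$ and the following properties.

1. Each channel rate is $0$ or $1$ with probability $1/2$, independently over users and slots and independently of the arrivals.
2. Each user receives at most one packet per slot, at rate at most $1/10$, and $\alpha(t)\le a(t)$ for all $t\ge1$.
3. $J^*<\infty$, but the given scheduler has $J=\infty$ almost surely.

If $a(t)=t^{-p}$, the scenario can be chosen so that the scheduler's running average cost tends to infinity almost surely.

*Proof outline.* Occasionally two sessions start together and overload the cell. One ends early. The other continues for a long time at exactly its user's capacity, so any backlog left with that user stays until the session ends. A header determines which session is the long one, through a fixed code. A scheduler that knows the code has finite cost. Any other scheduler must guess whenever it sees a new header, and divergence of the series makes the wrong guesses infinitely costly. The complete proof is in Appendix E.

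**Corollary 1.** Let $u\ge2$ and $p\ge1$, and let $a(t)$ be positive and nonincreasing. Consider all scenarios with load inside the capacity region, a cost of order $p$, and $\alpha(t)\le a(t)$. An ideal scheduler for this class exists if and only if
$$\sum_{t\ge1}t^{p-1}a(t)<\infty .$$

*Proof.* Sufficiency follows from Lemma 3 and Theorem 1. Necessity follows from Theorem 2, after adding users with no traffic and channel rate one. $\square$

## V. EXTENSION: MULTI-HOP NETWORKS

Consider a network with finitely many observed link states and finitely many decisions. Suppose the next integer backlog is determined by the current backlog, the arrivals, the link state and the decision. Suppose also that it has bounded increments and satisfies
$$Q_t\le(Q_{t-1}-\mathrm{out}_t)^++\mathrm{in}_t+A_t,$$
where the offered flows $\mathrm{out}_t,\mathrm{in}_t\ge0$ depend on the link state and the decision. Let $\mathcal D(s)$ be the convex hull of the vectors $\mathrm{out}-\mathrm{in}$ available in state $s$. The backpressure rule [25] maximizes $\langle Q_{t-1},\mathrm{out}_t-\mathrm{in}_t\rangle$, so it satisfies (5) for a suitable $b$.

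The proofs of Lemma 3 and of part 1 of Theorem 1 use no other property of the dynamics. Both results therefore hold for such networks, with backpressure as the fallback. This includes downlinks that serve several users per slot.

## VI. COMPUTATIONAL COST OF OPTIMALITY

Algorithm 1 converges very slowly. The next result shows that a computational obstacle is present already in the model of [1].

**Theorem 3.** Let $H_1,\dots,H_M$ be nonempty subsets of $\{1,\dots,u\}$ with $u\ge4$, and let $k$ be the size of a smallest set that meets all of them. One can construct in polynomial time a scenario with the following properties. Arrival vectors are i.i.d., with at most one packet per slot. Channel vectors are i.i.d., ON/OFF and independent of the arrivals. The load is inside the capacity region. For the total backlog,
$$k-4\le J_E\le k+1 .$$
The lower bound also holds for the expected average backlog over every horizon $\tau\ge64M^2u^5$.

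The proof is in Appendix F. For some absolute $c>0$, it is NP-hard to approximate $k$ within a factor $c\log(u+M)$ [26]. Taking disjoint copies of an instance makes the additive constants negligible. Hence the optimal mean delay is NP-hard to approximate within a factor $\Omega(\log u)$. A polynomial-time scheduler that came within that factor at all horizons beyond a fixed polynomial could be simulated to estimate $k$. No such scheduler exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## VII. CONCLUSION

Meta-scheduling can reach the true optimum, and not only the best member of a list. One scheduler does so for bounded metrics in every ergodic scenario inside the capacity region. It does so for mean delay when the mixing coefficients are summable. At every non-summable rate, prior knowledge of the scenario can make the difference between finite and infinite delay. Channels that are not observed before transmission remain open, since our fallback needs the current rates.

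## APPENDIX A: PROOF OF LEMMA 1

Define
$$\Phi_t(q)=|q|^2-2\langle q,Y_t\rangle,\qquad R_t(q)=\sqrt{\Phi_t(q)^+},\qquad Z_t=\frac{b^2+2b|Y_t|}{\delta}\ge\delta .$$
Since $\langle q,Y_t\rangle\ge0$ and $(|q|-|Y_t|)^2\le\Phi_t(q)+|Y_t|^2$, we have
$$R_t(q)\le|q|\le R_t(q)+2|Y_t|. \tag{7}$$

**Drift.** Suppose MaxWeight is used in slot $t$. Put $q=Q_{t-1}$ and $R=R_{t-1}(q)$. By (4), $A_t-D_t\le Y_t-Y_{t-1}-\delta\mathbf 1$. Together with (5), this gives
$$\begin{aligned}\Phi_t(Q_t)-\Phi_{t-1}(q)&=|Q_t|^2-|q|^2-2\langle q,Y_t-Y_{t-1}\rangle-2\langle Q_t-q,Y_t\rangle\\&\le-2\delta|q|+\delta Z_t .\end{aligned}$$
Hence $\Phi_t(Q_t)\le R^2-2\delta R+\delta Z_t$. If $R\ge Z_t$, the right side is at most $(R-\delta/2)^2$. If $R<Z_t$, convexity in $R$ bounds it by $\max(\delta Z_t,Z_t^2-\delta Z_t)\le Z_t^2$. Therefore
$$R_t(Q_t)\le\max\big(R_{t-1}(Q_{t-1})-\delta/2,\ Z_t\big). \tag{8}$$
Set
$$V_t=\sup_{j\ge0}(Z_{t-j}-\delta j/2),\qquad B_t=\{q:R_t(q)\le V_t\},\qquad W_t=V_t+2|Y_t| .$$
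Iterating (8) gives $R_t(Q_t)\le\max(R_s(Q_s)-\delta(t-s)/2,\ V_t)$. Also $V_s-\delta(t-s)/2\le V_t$. With (7), these prove claims 1 and 2 and the bound on $B_t$.

**Finiteness.** If a finite stationary process $X_t$ has bounded increments, then $X_{\pm t}/t\to0$ almost surely. Indeed, the ergodic theorem gives a constant limit, and the limit in probability is zero. Applying this to $Z$ shows that $V_t$ is finite. The process $W$ then has bounded increments, so $W_t/t\to0$.

**Moments.** Let $\Lambda$ bound the increments of $Z$, and let $z\ge1$. Suppose $Z_{-j}>z$ for some $0\le j\le4z/\delta$. Then $Z_{-i}>z/2$ for at least $z/(2\Lambda)$ indices $i\in[0,4z/\delta+z/(2\Lambda)]$. By Markov's inequality, this has probability at most $C\,\mathbb P(Z_0>z/2)$.

If $V_0>x\ge1$, then $Z_{-j}>x+\delta j/2$ for some $j$. Choose $r\ge0$ with $2^rx\le x+\delta j/2<2^{r+1}x$. The event above then occurs with $z=2^rx$. Thus
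$$\mathbb P(V_0>x)\le C\sum_{r\ge0}\mathbb P(Z_0>2^{r-1}x).$$
For $p>0$, integration gives $\mathbb EV_0^p\le1+C\,\mathbb EZ_0^p<\infty$. $\square$

## APPENDIX B: PROOF OF LEMMA 2

Let $h_t=2^pc_+(1+W_t)^p$, which is stationary and integrable. By (2),
$$|Q_t|\le W_t\ \Rightarrow\ c_t\le h_t,\qquad|Q_t|\le g+W_t\ \Rightarrow\ c_t\le h_t+Cg^p. \tag{9}$$
So by Lemma 1, if MaxWeight takes over after slot $T$, then
$$\sum_{t=T+1}^Nc_t\le\sum_{t=T+1}^Nh_t+C|Q_T|^{p+1}. \tag{10}$$
Let $\rho(\varepsilon)=\sup\{\mathbb E[h_0\mathbb 1_E]:\mathbb P(E)\le\varepsilon\}$, which tends to zero with $\varepsilon$.

Fix $y'<y$ that still exceeds $J^*$ or $J_E$, respectively. Fix $\varepsilon\in(0,1/4)$, and choose $x$ with $\mathbb P(W_0>x)\le\varepsilon$. Below, $q$ ranges over the finitely many backlogs with $|q|\le x$. The constants $C$ do not depend on $\varepsilon$, $K$ or $N$.

**Step 1: Choice of schedulers.** For a scheduler $\pi_q$ started from $q$, let $Q_t^q$ be its backlog and $X_t^q$ its cumulative cost. Put $M_N=\max_qX_N^q$. For $K\ge1$, define
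$$g=\begin{cases}2(bKN/c_-)^{1/(p+1)},&p>0,\\ \varepsilon\delta N/4,&p=0,\end{cases}$$
$$\mathcal G=\{M_N\le KN\}\cap\{|Q_t^q|\le g\text{ for all }q\text{ and all }t\le N\}.$$
For $p>0$ and large $N$, the first event implies the second, by (3).

We claim that the $\pi_q$ can be chosen so that
$$K\,\mathbb P(\mathcal G^c)\le\varepsilon,\qquad\mathbb E[M_N\mathbb 1_{\mathcal G}]\le(y'+2\varepsilon)N \tag{11}$$
for arbitrarily large $N$, with $K$ in a finite set that does not depend on $N$.

*Case $y'>J^*$.* Take the schedulers that attain $y'$, and let $K=y'+2$. Almost surely, $\limsup_NM_N/N\le y'$ and $\max_{q,\,t\le N}|Q_t^q|=o(N)$. This gives (11) for all large $N$.

*Case $y'>J_E$.* Take a scheduler $\pi$ from the empty system whose cumulative cost satisfies $\mathbb EX_N\le y'N$ for infinitely many $N$. Let $\pi_q$ drain the system while simulating $\pi$ on the same inputs, and then copy the decisions of $\pi$. The simulation is possible because $\pi_q$ may know $f$. Since (1) and $f$ are monotone, $M_N\le X_N+\Xi$ for an almost surely finite variable $\Xi$ that does not depend on $N$.

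For each such $N$, we have $\sum_{i\ge0}2^i\,\mathbb P(X_N>2^iN)\le2y'$. Hence some $i\le8y'/\varepsilon$ satisfies $2^i\,\mathbb P(X_N>2^iN)\le\varepsilon/4$. With $K=2^{i+1}$,
$$K\,\mathbb P(\mathcal G^c)\le\frac\varepsilon2+K\,\mathbb P(\Xi>N),\qquad\mathbb E[M_N\mathbb 1_{\mathcal G}]\le y'N+\mathbb E\min(\Xi,KN).$$
The last terms are $o(1)$ and $o(N)$, respectively. This proves (11).

**Step 2: The plan.** If $|Q_0|>x$, use MaxWeight throughout. If $Q_0=q$ with $|q|\le x$, follow $\pi_q$ through the first slot $T$ in which one of the following holds, and then use MaxWeight.

- (a) $X_T^q>KN$ or $|Q_T^q|>g$.
- (b) $T\ge(1-2\varepsilon)N$ and $|Q_T^q|^{p+1}\le\varepsilon N$.
- (c) $T=\lfloor(1-\varepsilon)N\rfloor$.

Costs are integers, and their sum before slot $T$ is at most $KN$. So for each value of the seeds only finitely many histories are used, and the rule is a plan.

For large $N$ we have $|Q_T|\le g+b\le\varepsilon\delta N/2$, and at least $\varepsilon N$ slots remain after $T$. Thus $Q_N\in B_N$ by Lemma 1. If $Q_0\in B_0$ and $|Q_0|>x$, then $Q_t\in B_t$ throughout the block.

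**Step 3: Its cost.** Let $U$ be the largest cost of the block over $Q_0\in B_0$. We bound the cost in three cases, for large $N$.

If $|Q_0|>x$, then $W_0>x$ and the cost is at most $\sum_{t\le N}h_t$.

If $|Q_0|\le x$ and $\mathcal G$ holds, then the plan stops by (b). For $p=0$, this is because $g\le\varepsilon N$. For $p>0$, some slot between $(1-2\varepsilon)N$ and $(1-\varepsilon)N$ costs at most $2K/\varepsilon$, so its backlog is bounded independently of $N$. By (10), the cost is at most
$$M_N+C\varepsilon N+\sum_{(1-2\varepsilon)N<t\le N}h_t .$$

If $|Q_0|\le x$ and $\mathcal G$ fails, then (10) bounds the cost by
$$KN+c_+(1+g+b)^p+C(g+b)^{p+1}+\sum_{t\le N}h_t\le CKN+\sum_{t\le N}h_t .$$

The event $\mathcal G^c\cup\{W_0>x\}$ has probability at most $2\varepsilon$. So (11) gives
$$\mathbb EU\le\big(y'+C\varepsilon+\rho(2\varepsilon)\big)N .$$
Choose $\varepsilon$ so that this is at most $yN$. Finally, fix a value of the seeds for which the conditional expectation of $U$ is at most $yN$. $\square$

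## APPENDIX C: PROOF OF LEMMA 3

Take $D_t=d(S_t)$ and use Loynes' construction [27]:
$$Y_t=\sup_{j\ge0}\sum_{s=t-j+1}^t(A_s+\delta\mathbf 1-D_s).$$
Each coordinate of the summand has mean at most $-\delta$ and absolute value at most $\beta'=\beta+1$. By the ergodic theorem, $Y_t$ is finite. It satisfies the recursion in (4), so there is a margin of order $0$.

The moment bound is of a classical type [28], and we include a proof. Fix a coordinate. Let $f(n)$ be the probability that a backward sum from time $0$, with some length in $[n,2n]$, is positive. The $p$-th moment of this coordinate of $Y_0$ is at most $\sum_n(2\beta'n)^pf(n)$, where $n$ runs over the powers of two.

Let $r=\lceil p\rceil+1$, and let $M$ be a large constant. Cut the past into intervals of length $\ell=\lfloor n/M\rfloor$. Call an interval *bad* if its sum exceeds $-\delta\ell/2$. Covariances at lag $t$ are at most $4\beta'^2\alpha(t)$ in absolute value, and these bounds are summable. By Chebyshev's inequality, an interval is bad with probability at most $C/\ell$.

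Suppose a positive sum of length at least $n$ contains $B$ complete bad intervals. Then $(B+1)\beta'>(M-B)\delta/2$. For $M$ large enough, this forces $B\ge2r$. So, for large $n$, the first $3M$ intervals include $r$ pairwise nonadjacent bad ones. Applying the definition of $\alpha$ repeatedly gives
$$f(n)\le(3M)^r\big((C/\ell)^r+r\,\alpha(\ell)\big).$$
Since $r>p$ and $\alpha$ is nonincreasing, the hypothesis makes $\sum_nn^pf(n)$ finite. $\square$

## APPENDIX D: PROOF OF THEOREM 1

**Backlog.** Apply Lemma 1 from the last slot governed by a table, or from time $0$ if there is none. For $t$ in stage $m$, this gives
$$|Q_t|\le\max(k_m,|Q_0|)+W_t. \tag{12}$$
This is the claimed bound, and it implies $Q_t/t\to0$. By (9), for large $m$,
$$c_t\le h_t+Ck_m^p\le h_t+m/2. \tag{13}$$

**The comparison arm.** Take $y$, the plan, $N$ and $U$ from Lemma 2, and put $\bar U_t=U(\theta^t\omega)/N$. Let $m$ be large enough that this plan is an arm, $\sqrt m\ge2k_m/\delta$, $k_m\ge|Q_0|$ and $\lceil\sqrt m\rceil+N\le2\sqrt m$.

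We may assume that an independent offset is drawn for every arm in every batch. Let $\ell_j$ be the loss that our plan would incur in batch $j$, starting from the actual backlog at the beginning of that batch. Given $\omega$ and the offsets, the losses of all arms in a batch are determined by the earlier choices. So (6) applies.

Call the first $\lfloor2\sqrt m\rfloor$ slots of a batch *early*. The initial MaxWeight slots are early, and they satisfy (13). By Lemma 1, they end at a time $t$ with $Q_t\in B_t$. By Lemma 2, every block of our plan then starts at such a time $t$ and costs at most $N\bar U_t$. This includes a final block that is cut short. Because of the offset, each $t$ is a block starting time with probability at most $1/N$. Hence
$$m^2\,\mathbb E[\ell_j\mid\omega,\text{earlier batches}]\le\sum_{t\in\text{batch }j}\bar U_t+\sum_{t\text{ early in batch }j}(h_t+Ck_m^p).$$

**One stage.** By the Azuma–Hoeffding inequality, $\sum_j\ell_j$ exceeds the sum of these conditional means by more than $m^{7/4}$ with probability at most $e^{-\sqrt m/2}$. The regret bound (6) is also at most $m^{7/4}$ for large $m$. Thus, with probability at least $1-2m^{-2}$,
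$$\sum_{t\in\text{stage }m}\min(c_t,m)\le\sum_{t\in\text{stage }m}\bar U_t+\sum_{t\text{ early in stage }m}h_t+o(m^4).$$

Fix $H>0$. By (13), $c_t-\min(c_t,m)\le(h_t-H)^+$ for large $m$. Also $h_t\le H+(h_t-H)^+$, and the stage has at most $2m^{7/2}$ early slots. On the same event, therefore,
$$\sum_{t\in\text{stage }m}c_t\le\sum_{t\in\text{stage }m}\big(\bar U_t+2(h_t-H)^+\big)+o(m^4), \tag{14}$$
where the error term is deterministic.

**Conclusion.** By the Borel–Cantelli lemma, (14) holds for all large $m$ almost surely. Stage $m$ has $m^4$ slots, so the ratio of consecutive stage end times tends to one. Costs are nonnegative, and the ergodic theorem gives
$$J\le y+2\,\mathbb E(h_0-H)^+\quad\text{a.s.}$$
The exceptional event adds at most $2m^{-2}\cdot m^5=o(m^4)$ to the expected truncated cost of the stage. So the same bound holds for the limit superior of the expected average cost. Letting $H\to\infty$ and $y\downarrow J^*$ proves part 1.

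Under the hypotheses of part 2, the argument applies to every $y>J_E$. Each such $y$ is then attained by Algorithm 1, so $J^*\le J_E$. The expectation bound in part 1 gives $J_E\le J^*$. $\square$

## APPENDIX E: PROOF OF THEOREM 2

**Parameters.** Replace $a(t)$ by $\min(a(t),t^{-p})$. The series still diverges, by Cauchy condensation. For each *type* $j\ge2$, define
$$L_j=j^2,\qquad a_j=a(60L_j),\qquad r_j=\frac{a_j-a_{j+1}}{180L_j},\qquad w_j=r_jL_j^{p+1},\qquad s_j=1+\sum_{i\le j}w_i .$$
Types with $r_j=0$ are ignored. Summation by parts shows that $s_j\to\infty$, because $\sum_jj^{2p-1}a_j=\infty$. It also shows that $s_j=O(\log j)$, because $a_j\le j^{-2p}$.

Fix $\gamma$ with $1/(p+1)<\gamma<1/p$. Put $\kappa_j=s_j^{-\gamma}$ and $n_j=\lceil\kappa_jL_j\rceil$. By the Abel–Dini theorem, $\sum_jw_js_j^{-x}$ converges if and only if $x>1$. Thus
$$\sum_jw_j\kappa_j^{p+1}<\infty,\qquad\sum_j\frac{w_j}{s_j}=\infty,\qquad\kappa_j^ps_j\to\infty. \tag{15}$$
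Also $n_j/L_j\to0$ and $n_j\ge cj^2/\log j$.

**The scenario.** Fix a *code* $v=(v_j)$ with $v_j\in\{1,2\}$. An *episode* of type $j$ lasts $20L_j$ slots. Numbering these slots from $1$, its only arrivals are as follows.

- In each of the slots $1,\dots,j$, user 1 receives a packet. This is the *header*.
- In each of the slots $j+2,j+4,\dots,j+2n_j$, both users receive a packet.
- In each of the slots $j+2n_j+2,\ j+2n_j+4,\dots,j+2L_j$, user $v_j$ receives a packet.

For each $s\in\mathbb Z$ and each type $j$, *propose* an episode on the slots $s+1,\dots,s+20L_j$, independently with probability $r_j$. Keep a proposal if it meets no other proposal of type at least $j$. The kept episodes are disjoint, and there are no arrivals outside them.

With the channels in the statement, the scenario is a function of an i.i.d. sequence and is therefore ergodic. An episode brings at most $2L_j$ packets per user and ends with at least $16L_j$ silent slots. So each arrival rate is at most $1/10$.

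**Mixing.** A proposal affects arrivals only within $20L_j$ slots of its own interval, that is, in a zone of length $60L_j$. The probability that some proposal has a zone containing both $0$ and $t$ is at most
$$\sum_{j:\,60L_j>t}60L_jr_j\le a(t)/3 .$$
If all such proposals are suppressed, the inputs up to time $0$ become independent of the inputs from time $t$ on. Suppression changes each of $\mathbb P(E\cap F)$, $\mathbb P(E)$ and $\mathbb P(F)$ by at most $a(t)/3$. Hence $\alpha(t)\le a(t)$.

**Channel fluctuations.** Consider the five events that a given user is ON, that a given user alone is ON, and that some user is ON. Their probabilities are $1/2$, $1/4$ and $3/4$. For an episode, let $F$ be the largest deviation of the count of one of these events from its mean, over all subintervals. Hoeffding's maximal inequality gives $\mathbb P(F>x)\le Ce^{-cx^2/L_j}$. In particular, $\mathbb EF^p\le Cj^p$.

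**The optimum is finite.** Consider the following scheduler. When exactly one user is ON, it picks that user. When both are ON, it picks $v_j$, where $j$ is the length of the last completed header. Headers are recognizable because they are the only runs of two or more consecutive arrival slots.

After the first complete header, these decisions agree with a stationary rule. Each user is offered service at rate at least $1/4>1/10$. So, from any initial backlog, the queues eventually coincide with the stationary backlog $\bar Q_t$ of that rule. This backlog is the supremum, over backward windows, of arrivals minus offered service.

Let
$$\Gamma_t=\max_{i\in\{1,2\}}\ \sup_{\ell\ge0}\Big(\frac\ell8-\#\{s\in(t-\ell,t]:\text{user }i\text{ alone is ON}\}\Big).$$
This variable depends only on the channels and has an exponential tail. Suppose $t$ lies outside all episodes or is the last slot of one. Because of the final silences, the last $\ell$ slots contain at most $\ell/8$ arrivals per user. So $\bar Q_{t,i}\le\Gamma_t$.

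We have $\mathbb P(\Gamma_t<1)>0$, as one sees by letting the two users be alone ON in turn for a long time. Hence $\bar Q_t=0$ infinitely often, and the scenario is drainable.

Now consider an episode of type $j$ that starts after slot $s$. After the header, user $v_j$ is offered every slot in which it is ON. Its backlog is therefore at most $\Gamma_s+j+1+F$ throughout the episode. The other user's backlog exceeds this bound by at most $n_j$. After slot $j+6n_j$ it does not exceed the bound at all, since any window containing one of its session packets then offers at least $n_j-F$ services.

The expected cost of the episode is thus at most $C(L_jj^p+n_j^{p+1})$. Such episodes start at rate at most $r_j$. By the ergodic theorem,
$$J^*\le C+C\sum_jw_j\big(j^{-p}+\kappa_j^{p+1}\big).$$
This is finite by (15) and $s_j=O(\log j)$. Everything so far holds for every code.

**The given scheduler fails.** Draw the entries of $v$ as independent fair coins. Let $\sigma_j$ be the first $s\ge0$ at which type $j$ is proposed. The $\sigma_j$ are independent geometric variables.

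Call $j$ *regular* if that proposal is kept, has $F\le n_j/20$, and no type-$j$ proposal with $s<0$ reaches slot $1$. The probability that $j$ is not regular is at most
$$\sum_{i\ge j}40L_ir_i+Ce^{-cn_j^2/L_j}+20L_jr_j\le a_j+Ce^{-cn_j^2/L_j}.$$
This is summable, so almost surely all large types are regular.

For regular $j$, look at the end of slot $j+2n_j$ of this episode. In the last $2n_j$ slots, $2n_j$ packets arrived and at most $3n_j/2+F$ were served. So the longer queue holds at least $n_j/4-F/2$ packets. Let $\xi_j=1$ if that queue belongs to user $v_j$, with ties resolved in favor of user 1, and let $\xi_j=0$ otherwise. For irregular $j$, let $\xi_j$ be a fresh fair coin.

Condition on the proposals, the channels and the scheduler's seed, and reveal the code entries in the order in which they affect the arrivals. For regular $j$, the longer queue is determined before $v_j$ has affected any observation. Hence the $\xi_j$ are independent fair coins, and they are independent of the $\sigma_j$.

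Suppose $j$ is large and regular, and $\xi_j=1$. During the next $2(L_j-n_j)\ge L_j$ slots, the queue of user $v_j$ falls by at most $F+1$. It therefore stays above $n_j/8$. So this episode costs at least
$$H_j:=8^{-p}\kappa_j^pL_j^{p+1}\quad\text{by time }\sigma_j+3L_j. \tag{16}$$

Let $T_j=\lceil L_j^{p+1}/s_j\rceil$. The events $\{\sigma_j<T_j,\ \xi_j=1\}$ are independent, with probabilities at least $(1-e^{-w_j/s_j})/2\ge w_j/(4s_j)$. By (15) and the second Borel–Cantelli lemma, infinitely many of them occur. For those $j$, the average cost at time $T_j+3L_j$ is at least $c\kappa_j^ps_j$, which tends to infinity. Thus $J=\infty$ almost surely.

**The case $a(t)=t^{-p}$.** Here $r_j\asymp j^{-2p-3}$, $w_j\asymp1/j$ and $s_j\asymp\log j$. For large $\tau$, let
$$X_\tau=\sum_jH_j\,\mathbb 1\{\sigma_j\le\tau/2,\ \xi_j=1\},$$
where the sum is over $\tau^{1/(2p+3)}\le j\le\tau^{1/(2p+5/2)}$. For these types, $3L_j\le\tau/2$. By (16), the cost up to time $\tau$ is almost surely at least $X_\tau$ for all large $\tau$.

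In this range $r_j\tau=O(1)$, so
$$\mathbb EX_\tau\ge c\tau\sum_jw_j\kappa_j^p\ge c\tau(\log\tau)^{1-\gamma p}.$$
The summands of $X_\tau$ are independent and at most $\tau^{1-1/(4p+5)}$. By Chernoff's bound, $\mathbb P(X_\tau<\mathbb EX_\tau/2)$ is summable over $\tau$. Hence the running average cost tends to infinity almost surely.

In both cases, Fubini's theorem provides a fixed code for which the conclusion holds almost surely. $\square$

## APPENDIX F: PROOF OF THEOREM 3

Put $\eta=1/(64Mu^2)$ and $\varepsilon=\eta/(Mu)$. In each slot, one packet arrives for a uniformly chosen user with probability $1-\varepsilon$, and none arrives otherwise. Independently, the slot is *open* with probability $1-\eta$, meaning that all users are ON. Otherwise it is *restricted*, and the ON users form a uniformly chosen set $H_i$.

Give each restricted slot to one of its ON users. Since $\eta\le1/u$, the open slots can then be shared so that each user is offered rate $1/u$. The load is therefore inside the capacity region. Let $N_t$ denote the total backlog.

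**Lower bound.** Let $\tau\ge u^2/\varepsilon=64M^2u^5$. We may assume that the expected average backlog over this horizon is at most $u$. Then some $\tau'\in[(1-1/u)\tau,\tau]$ has $\mathbb EN_{\tau'}\le u^2$.

If $N_t\le k-2$, fewer than $k$ users hold packets after the next arrival, so they miss some $H_i$. Slot $t+1$ is then wasted with probability at least $\eta/M$. Hence
$$u^2\ge\mathbb EN_{\tau'}\ge-\varepsilon\tau+\frac\eta M\sum_{t<\tau'}\mathbb P(N_t\le k-2).$$
The sum is thus at most $2\varepsilon\tau M/\eta=2\tau/u$. So the expected average backlog is at least $(k-1)(1-3/u)\ge k-4$.

**Upper bound.** Start a simulated system with one *reserve* packet for each user of a smallest hitting set. By monotonicity, copying its decisions from an empty system gives no larger backlog. The simulated system operates as follows.

- An arrival for a user whose reserve is missing becomes its new reserve. All other arrivals join a *pool*.
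- In an open slot, a pool packet is served if there is one.
- In a restricted slot, the reserve of an ON user is served if no reserve was missing at the start of the slot. Otherwise the server idles.

Let $F\in\{0,1\}$ be the number of missing reserves, and let $G=(N_t-k)^+$. An open slot without service ends with an empty pool, and hence with $G=0$. So $G$ can rise only by one, in a restricted slot that starts with $F=1$. If $G\ge1$, an open slot without an arrival lowers $G$ by one, and this has probability at least $\varepsilon/2$.

Let $\nu=1/(8Mu)$ and $\Psi=2^G(1+\nu F)$, and write $\Psi'$ for its next value. If $F=0$, then
$$\mathbb E\Psi'\le\Psi\Big(1+\eta\nu-\frac\varepsilon4\mathbb 1\{G\ge1\}\Big),\qquad\text{where }\eta\nu=\frac\varepsilon8 .$$
If $F=1$, an open slot restores the reserve with probability at least $1/(2u)$. So
$$\mathbb E\Psi'\le\Psi\Big(1+\eta-\frac\nu{4u}\Big)=(1-\eta)\Psi .$$
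In every case $\mathbb E\Psi'\le(1-\varepsilon/8)\Psi+\varepsilon/4$. Since $\Psi=1$ initially, $\mathbb E\Psi\le2$ at all times. Jensen's inequality gives $\mathbb EG\le1$, and so $\mathbb EN_t\le k+1$. $\square$
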